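# A Firewalled SIR Insurance Model With Bounded Claims: Sharp Stability and Logarithmic Errors in the $\mathbb L^q$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goreac, Li and Wang measure the reputation of a cyber insurer by an $\mathbb L^\infty$ value function $V$, which they approximate by $\mathbb L^q$ values $V_q$. Their equi-continuity argument needs $1$-Lipschitz post-jump maps, and their own model does not have them. We ask whether the approximation is stable for this model, and how accurate it is. Claims are bounded and the discount is large enough throughout.

First, the new infections of $n$ companies are Lipschitz in the initial state, in total variation and whatever the number of attacks. The best constant has order $n\log n$. Hence the $V_q$ are equi-Lipschitz and there is no relaxation gap.

Second, the convergence can be very slow. For every $n\ge2$ we give explicit portfolios with $V-V_q\sim K_1/\log q$ or $V-V_q\sim K_2/\log^2q$, and we compute the constants. The order $1/\log q$ is the worst possible for portfolios with two risk classes, protection levels above $1$ and a regular claim law.

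## 1 Introduction

Cyber losses are contagious, and insurance models often describe them by an epidemic among the policyholders; see [8], [10]. In the model of Goreac, Li and Wang [1], $n$ companies are attached to a central node and each carries an SIR epidemic. At the times of a Poisson process, the infected proportion of company $j$ is raised to the network average divided by a firewall level $p_j$, if it lies below that threshold. The insurer pays for the new infections, in proportion to a lock-down control $u$. Its reputation $V$ is the essential supremum, over time and scenarios, of a discounted index, minimized over the companies' decisions.

The analysis in [1] replaces the essential supremum by an $\mathbb L^q$ norm and lets $q\to\infty$. The values $V_q$ are shown to be equi-continuous when the post-jump map is $1$-Lipschitz [1, Assumption 4.2]. The firewall mechanism violates this condition for every $n\ge2$ (Remark 1). Moreover, an essential supremum sees arbitrarily many attacks in any time interval, so Gronwall's inequality gives no useful bound. This leads to our question: *is the $\mathbb L^q$ approximation stable for the firewall model, and how large must $q$ be?*

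**Mathematical Context.** The $\mathbb L^q$ method is due to Barron and Ishii [2]; see [6] for the numerical analysis of deterministic minimax problems. Without jumps, the cost is Lipschitz in time, which gives $V-V_q=O(\log q/q)$ directly. First-order expansions for the related risk-sensitive limit of diffusions appear in [11]. For jump dynamics, [1] proves convergence without a rate, and we know of no published rate.

Repeated attacks act as an oblique reflection on the cone where every company is above its threshold. Krejčí and Vladimirov [13] prove total variation estimates for polyhedral Skorokhod maps under paracontractivity and transversality conditions. Mandelbaum and Ramanan [14] differentiate reflection maps of Harrison–Reiman type. Both works concern a fixed polyhedron. Our cone moves with a measurable control, and it collapses to a half-line when all $p_j=1$. Bounds on the total motion of averaging systems, as in [5], are close in spirit to our first estimate.

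### 1.1 Main Objectives and Structure of the Paper

Under Assumption 2.1 (bounded claims, Lipschitz data, large discount), we prove the following.

1. The new infections are Lipschitz in the initial state, path by path and in total variation, with a constant of optimal order $n\log n$ (Theorem 2).
2. The $V_q$ are equi-Lipschitz, and $V$ equals the unrelaxed $\mathbb L^\infty$ value (Theorem 4).
3. Suppose also that all protection levels exceed $1$ and that the claim law is regular (Assumption 4.1). Then $V-V_q$ decays at least polynomially if the index ignores the capital or if the lock-down level is fixed. For two risk classes it is always $O(1/\log q)$ (Theorem 5).
4. For explicit two-class portfolios of every size, we find the exact asymptotics of $V-V_q$. The order is $1/\log q$ for a premium affine in $u$, and $1/\log^2q$ after a strictly convex quadratic term is added (Theorem 8).

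Some ideas have antecedents. Section 4 uses control with a guide, in the sense of Krasovskii and Subbotin [12], together with a reservation price of the kind used in online trading [7]. Heuristically, $V_q$ charges a fixed cost of order $\log q/q$ per attack, so $q\to\infty$ resembles the passage from impulse to singular control; see, e.g., [9]. The factor $\pi^2/\log^2q$ in Theorem 8 recalls the cutoff correction of Brunet and Derrida [4], although we use no result on fronts.

**Structure of the paper.** Section 2 recalls the model, and Section 3 proves the pathwise estimate. Section 4 contains the convergence results and the upper bounds. Section 5 gives the exact asymptotics. Section 6 discusses consequences and limits. Two proofs are postponed to the Appendix.

### 1.2 Notations

- $\mathbb T_n$ is the set of $(s,i)\in\mathbb R_+^{2n}$ with $s_j+i_j\le1$ for all $j$.
- $|\cdot|$ is the maximum norm. For $v\in\mathbb R^n$, we set $\langle v\rangle=\frac1n\sum_jv_j$ and $\|v\|_1=\frac1n\sum_j|v_j|$.
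- $r^\pm$ are the positive and negative parts of $r$, and $\Delta$ denotes a jump.
- $C$ is a constant that may change from line to line. It depends only on the data of the model, unless stated otherwise.

## 2 The Firewalled SIR Model and Its Value Functions

The state is $\bar X=(S,I,X)\in\mathbb T_n\times\mathbb R$, where $X$ is the insurer's capital. Attacks occur at the jump times $\tau_k$ of a Poisson process $N$ of intensity $\lambda>0$. They carry i.i.d. claim sizes $C_k$, independent of $N$. A control $\bar u=(u,p)$ is a process with values in $U\times\mathcal Prev$, predictable for the filtration of the attacks. Between attacks,
$$\dot S_j=-\beta_juS_jI_j,\qquad \dot I_j=(\beta_juS_j-\gamma_j)I_j,\qquad \dot X=c(S,I,u,p).\tag{1}$$
At an attack with claim size $y$, we set $a_j=\langle I\rangle/p_j$ and
$$S_j\mapsto\min\{S_j,1-a_j\},\qquad I_j\mapsto\max\{I_j,a_j\},\qquad X\mapsto X-uy\sum_j(a_j-I_j)^+.\tag{2}$$
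We denote the map (2) by $T(\cdot,\bar u,y)$. Both (1) and (2) preserve $\mathbb T_n\times\mathbb R$. The following is in force throughout.

**Assumption 2.1.**

1. We have $n\ge2$ and $\beta_j,\gamma_j\in[0,B]$. The sets $U\subset[0,1]$ and $\mathcal Prev\subset[1,\bar p]^n$ are compact and non-empty.
2. The premium $c\ge0$ is continuous, and Lipschitz in $(s,i)$ uniformly in the control.
3. The law of $C_1$ has compact support $\mathcal Y\subset\mathbb R_+$, with extreme points $y_{\min}\le y_{\max}$.
4. The index $L$ is Lipschitz, bounded, and bounded below by a positive constant. The discount satisfies $h>2B$.

For $2\le q\le\infty$, let
$$V_q(\bar x)=\inf_{\bar u}\big\|e^{-ht}L(\bar X^{\bar x,\bar u}(t))\big\|_{\mathbb L^q(\mathbb P\otimes e^{-t}dt)},\qquad V=\sup_{q<\infty}V_q.$$
The family $V_q$ is non-decreasing, so $V\le V_\infty$. Under the standing assumptions of [1], Proposition 10 there identifies $V$ with the relaxed value defined through occupation measures. The function $V_\infty$ is the unrelaxed value.

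**Remark 1.** Take $s=0$. An attack fixes $i=0$, and it sends $i=(0,\dots,0,\varepsilon)$ to $(\frac{\varepsilon}{np_1},\dots,\frac{\varepsilon}{np_{n-1}},\varepsilon)$. The Euclidean distance increases, so [1, Assumption 4.2] fails. The maximum norm repairs this for $(S,I)$. The capital is harder, because it adds up the jumps of $I$ with weights $uy$ that change from one attack to the next.

## 3 Estimates Uniform in the Number of Attacks

### 3.1 Formulation and Main Result

Consider two trajectories driven by the same control and the same attacks. Set
$$d=|(s,i)-(s',i')|,\qquad Z_t=\sum_{\tau_k\le t}\sum_{j=1}^n|\Delta I_j(\tau_k)-\Delta I'_j(\tau_k)|.$$

**Theorem 2.**

1. There is $C_0$, depending only on $B$ and $\bar p$, such that almost surely, for all $t\ge0$,
$$|(S,I)(t)-(S',I')(t)|\le e^{2Bt}d,\qquad Z_t\le C_0(1+t)e^{2Bt}\,(n\log n)\,d.$$
2. Suppose that the $\gamma_j$ are equal and that $(1,\dots,1)\in\mathcal Prev$. For each $t>0$, there are a constant control and initial states with $d>0$ such that $Z_t\ge\frac13(n\log n)\,d$ with positive probability.

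The first inequality is immediate. On $\mathbb T_n$, the drift of $(S,I)$ is $2B$-Lipschitz and the jump of $(S,I)$ is $1$-Lipschitz. We now bound $Z_t$. Assertion 2 is proved in the Appendix.

### 3.2 Step 1. Linearization

Fix a scenario, and hence the control path and the attack times. By continuity we may assume that all $i_j,i'_j$ are positive. Join the two initial states by a segment with parameter $\vartheta\in[0,1]$.

The state at time $t$ is obtained by composing finitely many smooth flows and piecewise affine maps. It is therefore Lipschitz in $\vartheta$ and has a right derivative. Denote that of $(S,I)$ by $(\zeta,\delta)$, so that $|(\zeta,\delta)(t)|\le e^{2Bt}d$. Then
$$Z_t\le n\int_0^1\sum_{\tau_k\le t}\|\Delta\delta(\tau_k)\|_1\,d\vartheta.\tag{3}$$

Fix $\vartheta$ and put $b_j=\beta_juS_j-\gamma_j\in[-B,B]$. The right derivative of a maximum is the right derivative of one of the terms attaining it. Let $A_k$ be the set of $j$ for which this term is $a_j$ at time $\tau_k$. Consider the linear system
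$$\dot v_j=b_jv_j,\qquad v_j(\tau_k)=\begin{cases}\langle v(\tau_k-)\rangle/p_j(\tau_k),&j\in A_k,\\ v_j(\tau_k-),&j\notin A_k.\end{cases}\tag{4}$$
Its solutions satisfy $|v(t)|\le e^{B(t-r)}|v(r)|$ for $t\ge r$. The positive vector $I$ is itself a solution. The derivative $\delta$ solves (4) with the additional drift $\beta_juI_j\zeta_j$.

### 3.3 Step 2. A Logarithmic Potential

**Proposition 3.** Every solution of (4) satisfies
$$\sum_{r<\tau_k\le r+1}\|\Delta v(\tau_k)\|_1\le C(\log n)\,|v(r)|,$$
where $C$ depends only on $B$ and $\bar p$.

**Proof.** Constants in this proof depend only on $B$ and $\bar p$. Let $|v(r)|=1$, so that $|v|\le e^B$ on $[r,r+1]$. Put
$$w=I/\langle I\rangle,\qquad z=v-\langle v\rangle w,\qquad M=\langle z^+\rangle=\langle z^-\rangle=\tfrac12\|z\|_1\le e^B.$$
Between attacks, $\dot z_j=b_jz_j-\langle bz\rangle w_j$. Hence $\dot M\le2BM$, and $\log(1+nM)$ increases at rate at most $2B$.

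Consider an attack with set $A$, and mark the values after it with a hat. Since $\langle z\rangle=0$, the reset in (4) sends $z$ to $z\mathbf 1_{A^c}$. It also sends $I$ to $\hat I$. With $e_\pm=\langle z^\pm\mathbf 1_A\rangle$ and $m=e_--e_+$, we obtain
$$\Delta v=-z\mathbf 1_A+\langle v\rangle\frac{\Delta I}{\langle I\rangle},\qquad \hat z=z\mathbf 1_{A^c}-m\hat w.\tag{5}$$
By (2), $\hat I_j\ge\langle I\rangle/\bar p$ and $\langle\hat I\rangle\le2\langle I\rangle$. Thus $\hat w_j\ge1/(2\bar p)$, and $|\hat z_j|\le e^B(1+\hat w_j)\le C\hat w_j$.

Replacing $v$ by $-v$ if necessary, assume $m\ge0$. Let $E=\{j:\hat z_j>0\}$ and $\varphi=\langle\hat w\mathbf 1_E\rangle\le1$. From (5),
$$\hat M=\langle\hat z\mathbf 1_E\rangle\le M-e_+-m\varphi.$$
We distinguish two cases.

- If $\hat M>M/2$, then $E$ is non-empty. Hence $\varphi\ge\max\{\frac1{2\bar pn},\frac{\hat M}C\}\ge(M+\frac1n)/C$. Moreover, $\|z\mathbf 1_A\|_1=2e_++m\le2(M-\hat M)/\varphi$.
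- If $\hat M\le M/2$, then $\|z\mathbf 1_A\|_1\le2M\le4(M-\hat M)$.

In both cases,
$$\|z\mathbf 1_A\|_1\le C\,\frac{M-\hat M}{M+1/n}\le C\big[\log(1+nM)-\log(1+n\hat M)\big].$$
These terms add up to at most $C[\log(1+ne^B)+2B]$.

The other term of $\Delta v$ in (5) has $\|\cdot\|_1$-norm at most $2e^B\Delta\log\langle I\rangle$, because $\Delta\langle I\rangle\le\langle I\rangle$. We have $\langle I(r+1)\rangle\le e^B|I(r)|\le ne^B\langle I(r)\rangle$, and the drift lowers $\log\langle I\rangle$ by at most $B$. The jumps of $\log\langle I\rangle$ therefore add up to at most $\log n+2B$. ∎

**End of the proof of Theorem 2, Assertion 1.** By Proposition 3, the jumps on $(r,t]$ of a solution of (4) have total $\|\cdot\|_1$-norm at most $C(1+t)e^{B(t-r)}(\log n)|v(r)|$. Duhamel's formula gives
$$\sum_{\tau_k\le t}\|\Delta\delta(\tau_k)\|_1\le C(1+t)(\log n)\Big(e^{Bt}+\int_0^te^{B(t-r)}Be^{2Br}dr\Big)d.$$
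The bracket equals $e^{2Bt}$, and (3) concludes. ∎

## 4 Convergence of the $\mathbb L^q$ Values

### 4.1 Formulation and Main Results

**Theorem 4.** The functions $V_q$, $2\le q\le\infty$, have a common Lipschitz constant. As $q\to\infty$, they converge to $V$ uniformly on compact sets. Furthermore, $V=V_\infty$.

For the rates, let $\nu(\rho)=\inf_{y\in\mathcal Y}\mathbb P(|C_1-y|\le\rho)$. By compactness, $\nu(\rho)>0$ for $\rho>0$.

**Assumption 4.1.** We have $\mathcal Prev\subset[p_0,\bar p]^n$ for some $p_0>1$. There is $k_0\ge1$ such that $\nu(\rho)\ge\rho^{k_0}/k_0$ for $0<\rho\le1$.

The condition on $\nu$ holds if $\mathcal Y$ is finite. It also holds if $\mathcal Y$ is an interval on which the law has a density bounded away from zero.

A portfolio has *two risk classes* if the companies split into two non-empty groups, on each of which the rates $\beta_j,\gamma_j$, the initial data $s_j,i_j$ and every $p\in\mathcal Prev$ are constant. Every portfolio with $n=2$ is of this kind.

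**Theorem 5.** Let Assumption 4.1 hold. For $2\le q<\infty$, with $C$ independent of $q$ and of the initial state:

1. if $L$ does not depend on the capital, then $V-V_q\le C(\log q/q)^{1/2}$;
2. if $U$ is a singleton, then $V-V_q\le C(\log q/q)^{1/3}$;
3. if the portfolio has two risk classes, then $V-V_q\le C/\log q$.

### 4.2 Step 1. Controls Between Two Attacks

By Theorem 2,
$$|X(t)-X'(t)|\le|x-x'|+Cte^{2Bt}d+y_{\max}Z_t.$$
Since $h>2B$, it follows that $e^{-ht}|L(\bar X(t))-L(\bar X'(t))|\le C|\bar x-\bar x'|$ for all $t$, almost surely. This proves the Lipschitz bound in Theorem 4, and locally uniform convergence follows. Now set
$$\theta_q=\inf_{0<\rho\le1}\Big\{\rho+\frac1q\log\frac q{\nu(\rho)}\Big\}.$$
Then $\theta_q\to0$. Under Assumption 4.1, $\theta_q\le C\log q/q$.

**Proposition 6.** For every $\bar x$ and $2\le q<\infty$, there is a deterministic control on $[0,1]$ whose attack-free trajectory $\bar x_t$ satisfies
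$$e^{-ht}\max\big\{L(\bar x_t),\,V_q(\bar x_t),\,V_q(T(\bar x_t,\bar u_t,y))\big\}\le V_q(\bar x)+C\theta_q\tag{6}$$
for all $t\in[0,1]$ and $y\in\mathcal Y$. The control can be chosen to depend measurably on $\bar x$.

The proof is in the Appendix.

**End of the proof of Theorem 4.** For fixed $\bar x$, the points appearing in (6) lie in a compact set. Taking $q$ large, we obtain (6) with $V$ in place of $V_q$ and any prescribed positive error in place of $C\theta_q$. Since $V$ is Lipschitz, one control serves for a small neighbourhood of $\bar x$, so the choice can again be made measurable.

Restart such a control after each attack and after each unit of time without attack. Allow the error $2^{-k}\varepsilon$ on the $k$-th piece. The resulting control is predictable, and $e^{-ht}L(\bar X(t))\le V(\bar x)+\varepsilon$ for all $t$. Hence $V_\infty\le V$. ∎

### 4.3 Step 2. A Guide That Undergoes Few Attacks

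Fix $t_0\in(0,1]$. A *guide* is a second trajectory $\bar X'$ with the same initial state and the same control as $\bar X$. It undergoes only the attacks that we choose to *retain*, possibly with another claim size in $\mathcal Y$. Each decision is a Borel function of the past and of the current attack.

Such a rule has *type* $(K,\mathcal E)$ if, for every control path and every finite sequence of attacks in $[0,t_0]$, it retains at most $K$ attacks and keeps $|\bar X-\bar X'|\le\mathcal E$. If $L$ ignores the capital, so does $V_q$, and we then leave the capital out of this distance.

**Proposition 7.** Suppose that a rule of type $(K,\mathcal E)$ is available on an invariant set of states. On that set,
$$V\le V_q+C\big((K+1)\theta_q+\mathcal E\big),$$
where $C$ may depend on $t_0$.

**Proof.** At each time $mt_0$, $m=0,1,\dots$, place the guide at the true state. At these times, and after each retained attack, start the control that Proposition 6 assigns to the guide's state. Apply it to both trajectories. This defines a predictable control.

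Use (6) at most $K+1$ times, and then the Lipschitz bounds. For $mt_0\le t\le(m+1)t_0$, we get
$$e^{-ht}\max\{L,V_q\}(\bar X(t))\le e^{-hmt_0}\Big[V_q(\bar X(mt_0))+C\big((K+1)\theta_q+\mathcal E\big)\Big].$$
Iterating and summing the geometric series bounds $V_\infty$, and hence $V$. ∎

### 4.4 Step 3. Proof of Theorem 5

Let $0<\varepsilon<1$ and $d_t=|(S,I)(t)-(S',I')(t)|$. A retained attack does not increase $d_t$. On $[0,t_0]$, the jumps of each $I'_j$ add up to at most $1+B$.

We will use the following observation about a quantity $\xi$ that starts at $0$ and changes only at attacks.

$(\ast)$ Suppose that each attack changes $\xi$ by at most $\omega$. Suppose also that $\xi$ rises by at most $\omega$ over any run of consecutive attacks entered with $\xi\ge0$, and falls by at most $\omega$ over any run entered with $\xi<0$. Then $|\xi|\le2\omega$.

To see this, go back to the last change of sign.

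**Assertion 1.** Take $t_0=1$. Let $J'=\sum_j(a'_j-I'_j)^+$ be the total infection that the attack would cause in the guide. Retain the attack if $J'\ge\varepsilon$, so that $K\le C/\varepsilon$.

At a discarded attack, $a_j\le a_j'+d_{t-}/p_0\le I'_j+\varepsilon+d_{t-}/p_0$. Since $S'_j\le1-I'_j$, formula (2) yields
$$d_t\le\max\{d_{t-},\ \varepsilon+d_{t-}/p_0\}.$$
So no attack increases $\max\{d_t,\varepsilon p_0/(p_0-1)\}$, and $d_t\le C\varepsilon$. Apply Proposition 7 with $\varepsilon=(\log q/q)^{1/2}$.

**Assertion 2.** Retain the same attacks. Let $\xi$ be the true claims minus the guide's claims, without the constant factor $u$. If $J'>\sqrt\varepsilon$, call the attack large and give the guide the true claim size. Otherwise give it $y_{\max}$ when $\xi\ge0$ and $y_{\min}$ when $\xi<0$.

Put $\Sigma=\sum_j(I_j-I'_j)$. Both $\Sigma$ and its drift are $O(\varepsilon)$, so its jumps add up to $O(\varepsilon)$ over any run. Each attack changes $\xi$ by $O(\sqrt\varepsilon)$. When $\xi\ge0$,
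$$\Delta\xi\le y_{\max}\Delta\Sigma+C\varepsilon\mathbf 1_{\rm large}.$$
When $\xi<0$, we have $\Delta\xi\ge y_{\min}\Delta\Sigma-C\varepsilon\mathbf 1_{\rm large}$. There are at most $C/\sqrt\varepsilon$ large attacks, so $(\ast)$ gives $|\xi|\le C\sqrt\varepsilon$. The premiums differ by $O(\varepsilon)$. Apply Proposition 7 with $\varepsilon=(\log q/q)^{2/3}$.

**Assertion 3.** Choose $t_0$ with $e^{2Bt_0}\le p_0$. Call class 1 the class that is initially less infected, breaking ties arbitrarily.

As long as the infection level of class 1 is at most $p_0$ times that of class 2, both thresholds are at most the level of class 2. An attack then leaves class 2 unchanged and cannot lift class 1 above it. The drift multiplies the ratio of the two levels by at most $e^{2Bt_0}$. So class 2 is never hit on $[0,t_0]$, and it is identical in the two trajectories.

Let $I,I',a,a'$ now denote the levels and thresholds of class 1, and put $\delta=I-I'$. Then $a-a'=\varrho\delta$, where $\varrho\in(0,1-\frac1n]$ is the share of class 1 divided by its protection level. Attacks with $a\le I$ do not affect the true state, and we discard them. For the others, put
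$$b=a-I'>\delta,\qquad \varpi=\frac{uy}{1+y_{\max}}\in[0,1].$$
The guide will use the true claim sizes. The difference of the claims is then a fixed multiple of $\xi=\sum\varpi\,\Delta\delta$. Let $\varpi^*=\varpi$ if $\xi\ge0$ before the attack, and $\varpi^*=1-\varpi$ otherwise.

Let $g$ be the continuous function that equals $1$ on $(-\infty,\varepsilon]$, equals $0$ on $[\sqrt\varepsilon,\infty)$, and is affine in the logarithm in between. Put $G(r)=\int_0^rg$ and $\eta=2/\log(1/\varepsilon)$. We retain the attack if and only if
$$b\ge\varepsilon\quad\text{and}\quad\varpi^*\ge g(b).$$

*Number of retained attacks.* A retained attack raises $I'$ by $b-\varrho\delta\ge b/n$ and replaces $\delta$ by $\varrho\delta$. Hence the values of $b$ at retained attacks add up to at most $C$, and $K\le C/\varepsilon$.

*Distance between the epidemics.* A discarded attack with $a>I$ has $b<\sqrt\varepsilon$ and replaces $\delta$ by $b$. Also $S'-(1-a)\le b$. So no attack increases $\max\{d_t,\sqrt\varepsilon\}$, and $d_t\le C\sqrt\varepsilon$.

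*Distance between the capitals.* We claim that every attack satisfies
$$\varpi^*\Delta\delta\le\Delta G(\delta)+\eta b\,\mathbf 1_{\rm retained}.\tag{7}$$
If the attack is discarded and $a>I$, then $\varpi^*\le g(b)\le g$ on $[\delta,b]$. If it is retained and $\delta\le0$, then $\Delta G(\delta)=\Delta\delta\ge0$. If it is retained and $\delta>0$, then
$$\varpi^*\Delta\delta-\Delta G(\delta)\le\int_{\varrho\delta}^{\delta}\big(g(r)-g(b)\big)dr\le\eta\int_0^b\log\frac br\,dr=\eta b.$$
This proves (7).

Its left-hand side is $\Delta\xi$ when $\xi\ge0$, and $\Delta\delta-\Delta\xi$ when $\xi<0$. Over any run, the jumps of $\delta$ and of $G(\delta)$ add up to $O(\sqrt\varepsilon)$, because these functions and their drifts are $O(\sqrt\varepsilon)$. Thus $(\ast)$ gives $|\xi|\le C(\sqrt\varepsilon+\eta)$. The premiums differ by $O(\sqrt\varepsilon)$.

The rule has type $(C/\varepsilon,\ C/\log(1/\varepsilon))$. Apply Proposition 7 with $\varepsilon=q^{-1/2}$. ∎

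## 5 Exact Logarithmic Asymptotics

### 5.1 Formulation and Main Result

We consider one recovering company exposed to $n-1$ companies that remain infected. Fix $n\ge2$, $\lambda>0$, $h>2$, $\mu\ge0$ and $u_*\in(0,1)$. Set
$$a=\frac{n-1}{2n-1},\qquad \chi=1-\frac{\log(2n)}{2n-1}>0.$$
Take $\beta_j\in[0,1]$, $\gamma_1=1$, and $\gamma_j=0$ for $j\ge2$. Take $U=[0,1]$, $\mathcal Prev=\{(2,\dots,2)\}$ and claim sizes equal to $1$. The premium and the index are
$$c=1-a+(1+u)i_1+\mu(u-u_*)^2,\qquad L=\exp\big(2h\min\{(x+i_1-a)^+,1\}\big).$$
The initial state $\bar x_0$ is given by $s=0$, $i=(a,1,\dots,1)$ and $x=0$. Assumptions 2.1 and 4.1 hold, and there are two risk classes.

**Theorem 8.** For this portfolio, $V(\bar x_0)=e^h$. As $q\to\infty$,
$$V(\bar x_0)-V_q(\bar x_0)\sim he^h\,\Gamma_q,\qquad\text{where}\quad\Gamma_q=\begin{cases}\dfrac{\chi a}{\log q},&\mu=0,\\[2ex] \dfrac{\pi^2\chi^2a^2}{\mu\log^2q},&\mu>0.\end{cases}$$

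### 5.2 Step 1. A Pathwise Identity

When $\mu=0$ the value of $u_*$ plays no role, and we take $u_*=\frac12$. Put
$$\kappa=\frac1{2n},\qquad D=a-I_1,\qquad Y=X-D,\qquad v=u-u_*\in[v_-,v_+]:=[-u_*,1-u_*].$$
Only company 1 is ever hit. We have $D_0=0$ and $\dot D=a-D$, and an attack replaces $D$ by $\kappa D$. Thus $0<D_t<a$ for $t>0$. From (1) and (2),
$$Y_t=\int_0^t(1-D+\mu v^2)\,dr+\int_0^tv\,dD-v_+D_t.\tag{8}$$
The discounted index is
$$e^{-ht}L=\exp\big(h\,[\,2\min\{Y_t^+,1\}-t\,]\big).\tag{9}$$

Fix $\alpha>0$ with $\alpha\ne1$. Put $\ell=\log q$, $\Gamma=\alpha\Gamma_q$ and $k=\min\{1,\alpha^{-1/4}\}$. From now on, $q$ is large and constants may depend on $\alpha$. Define $g:\mathbb R\to\mathbb R$ by
$$g'=\frac k{\chi a}\min\{\Gamma+\mu g^2,\ \ell^{-1/2}\},\qquad g(-\ell/2)=0.\tag{10}$$
Then $0<g'\le C\ell^{-1/2}$. Where the truncation is inactive, $|(\log g')'|\le C\mu|g|$ and $\mu g^2\le\ell^{-1/2}$. Hence $\log g'$ is $C\ell^{-1/4}$-Lipschitz.

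Let
$$G(D)=(1-\kappa)\sum_{m\ge0}\kappa^mD\,g\big(\log(\kappa^mD)\big),\qquad G(0)=0.$$
This definition gives $G(\kappa D)-G(D)=g(\log D)(\kappa D-D)$. Below, $g$ and $g'$ are evaluated at $\log D$ when no argument is shown.

For $r\ge0$, we have $g'(s-r)=g'(s)\big(1+O(\ell^{-1/4}re^{r/2})\big)$. We use this with $0\le r\le m|\log\kappa|$, so the errors are summable against the weights $\kappa^m$. Termwise differentiation gives, uniformly in $D>0$,
$$G'(D)=(1-\kappa)\sum_{m\ge0}\kappa^m(g+g')(\log D+m\log\kappa)=g+\chi g'\,\big(1+O(\ell^{-1/4})\big).\tag{11}$$
Here we used $1+\frac{\kappa\log\kappa}{1-\kappa}=\chi$.

The function $G$ is absolutely continuous on $[0,1]$. Subtracting the chain rule for $G(D_t)$ from (8), we obtain
$$Y_t=\int_0^tR\,dr+\sum_{\tau_m\le t}\big(v_{\tau_m}-g(\log D_{\tau_m-})\big)\Delta D_{\tau_m}+G(D_t)-v_+D_t,\tag{12}$$
where
$$R=1-D+\mu v^2+(v-G'(D))(a-D).$$

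### 5.3 Step 2. Upper Bound on $V_q$

Let $\alpha<1$. On $[-\ell,0]$, the solution of (10) is
$$g(s)=\alpha\Big(\frac s\ell+\frac12\Big)\ \text{ if }\mu=0,\qquad g(s)=\sqrt{\frac\Gamma\mu}\,\tan\Big(\pi\sqrt\alpha\Big(\frac s\ell+\frac12\Big)\Big)\ \text{ if }\mu>0.$$
On this interval, therefore, $g\in[v_-,v_+]$ and $\mu g^2=O(\Gamma)$.

Use the admissible feedback $v_t=\max\{g(\log D_{t-}),v_-\}$. Since $\Delta D\le0$, the sum in (12) is non-positive. We also have $G(D)\le v_+D$.

When $D\ge1/q$, we have $v=g$, and (10) and (11) give
$$R=1-D+\mu g^2-(1+o(1))(\Gamma+\mu g^2)(1-D/a)\le1-\Gamma',$$
for a deterministic number $\Gamma'\sim\Gamma$.

Between two attacks, $D$ increases and spends a time at most $C/q$ below $1/q$. Moreover, $\int_0^{1/q}|G'|\le C/q$, because $|g(s)|\le1+|s+\ell|$. It follows that
$$Y_t\le(1-\Gamma')t+C(N_t+1)/q.$$
The bracket in (9) is non-positive for $t\ge2$. For $t\le2$, it is at most $1-\Gamma'+C(N_2+1)/q$. Since $N_2$ has exponential moments of every order,
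$$\log V_q(\bar x_0)\le h-h\alpha\Gamma_q(1+o(1)).\tag{13}$$

### 5.4 Step 3. Lower Bound on $V_q$

Let $\alpha>1$, so that $k<1$. By (10), the distance from $-\ell/2$ to the point where $g=v_\pm$ is at most
$$\frac{\chi a}k\Big(\int_0^{|v_\pm|}\frac{dr}{\Gamma+\mu r^2}+\sqrt\ell\Big)\le\frac{\ell}{2\alpha^{1/4}}+C\sqrt\ell\le\Big(\frac12-\sigma\Big)\ell,$$
for some fixed $\sigma\in(0,\frac12)$.

Fix any admissible control, and consider the predictable set
$$\mathcal T=\{t\in(0,2]:\ v_t\le g(\log D_{t-})\}.$$
On $\mathcal T$ we have $D_{t-}\ge q^{\sigma-1}$. On $(0,2]\setminus\mathcal T$ we have $D_{t-}\le q^{-\sigma}$. Let $\Omega_0$ be the event that all attacks before time $2$ occur in $\mathcal T$ and that $\mathrm{Leb}(\mathcal T)\le4q^{-\sigma}/\lambda$.

*Probability of $\Omega_0$.* By the change of intensity theorem [3, Chapter VI], the density
$$\frac{d\mathbb Q}{d\mathbb P}=e^{2\lambda-\lambda q\,\mathrm{Leb}(\mathcal T)}\prod_{\tau_m\le2}q\,\mathbf 1_{\mathcal T}(\tau_m)$$
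defines a probability under which $N$ has intensity $\lambda q\mathbf 1_{\mathcal T}$ on $[0,2]$.

The jumps of $D$ on $[0,2]$ have total size at most $2a\le1$. Each jump in $\mathcal T$ has size at least $\frac34q^{\sigma-1}$. Hence $N_2\le2q^{1-\sigma}$ wherever the density is positive, and
$$\mathbb E_{\mathbb Q}[\mathrm{Leb}(\mathcal T)]=\frac{\mathbb E_{\mathbb Q}[N_2]}{\lambda q}\le\frac{2q^{-\sigma}}\lambda.$$
Markov's inequality gives $\mathbb Q(\Omega_0)\ge\frac12$. Therefore
$$\mathbb P(\Omega_0)\ge\tfrac12e^{-2\lambda}q^{-2q^{1-\sigma}}.\tag{14}$$

*The capital on $\Omega_0$.* The sum in (12) is non-negative. Off $\mathcal T$, we have $v>g$ and $F:=a-D\ge\frac14$. We claim that
$$\mu v^2+(v-g)F\ge\min\{\mu g^2,\ell^{-1/2}\}.$$
If $2\mu g\ge-F$, this holds because $(v-g)(\mu(v+g)+F)\ge0$. Otherwise $\mu>0$ and $g<-1/(8\mu)$. Then either $v\le g/2$ or $v-g\ge|g|/2$, and the left-hand side is at least $1/(256\mu)\ge\ell^{-1/2}$.

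Since $k<1$, (10) and (11) give
$$(G'-g)F\le\Gamma+\min\{\mu g^2,\ell^{-1/2}\}.$$
Hence $R\ge1-\Gamma-q^{-\sigma}$ off $\mathcal T$. On $\mathcal T$ we have $R\ge-C\sqrt\ell$, because $|g|\le C\sqrt\ell$ on $[-\ell,0]$.

The process $D$ can rise above $q^{-\sigma}$ only during $\mathcal T$, so $D_t\le Cq^{-\sigma}$ on $\Omega_0$. Also $|G(D)|\le CD(\ell+|\log D|)$. Thus (12) yields
$$Y_t\ge(1-\Gamma)t-Cq^{-\sigma/2}\quad\text{for }t\le2,\text{ on }\Omega_0.$$
Restrict the $\mathbb L^q$ norm of (9) to $\Omega_0\times[t_*,t_*+1/q]$, where $t_*=1/(1-\Gamma)$, and use (14). All the bounds are uniform in the control, so
$$\log V_q(\bar x_0)\ge h-h\alpha\Gamma_q-C\Gamma_q^2-Cq^{-\sigma/2}.\tag{15}$$

Letting $\alpha\to1$ in (13) and (15) gives $\log V_q(\bar x_0)=h-h\Gamma_q(1+o(1))$. This proves Theorem 8. ∎

## 6 Going Back to the Insurance Problem

**The size of a dual certificate.** The dual formula of [1] writes $V(\bar x_0)$ as a supremum over test functions $\psi$ and exponents $q$. By [1, Theorem 8], a positive test function that is admissible with exponent $q$ satisfies $\psi(\bar x_0)\le V_q(\bar x_0)$. Consider the portfolio of Section 5, with $\lambda$ and $h$ in the range allowed in [1]. Certifying $V(\bar x_0)$ to a small accuracy $\varepsilon$ then requires $q\ge e^{c_1/\varepsilon}$ when $\mu=0$, and $q\ge e^{c_1/\sqrt\varepsilon}$ when $\mu>0$, for some $c_1>0$.

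**The origin of the logarithm.** For finite $q$, scenarios with too many attacks are negligible, so exposure builds up between attacks. The companies can raise $u$ slowly with the logarithm of this exposure. Claims are then settled at a slightly higher $u$ than the one at which the premiums were paid. The gain is the slope of this ramp, which is spread over about $\log q$ scales. Under Assumption 4.1, Theorem 5 shows that the effect needs both a controlled $u$ and an index that depends on the capital.

**Bounded claims are needed in Theorem 4.** Take unbounded claims, identical rates, $U=\{1\}$, $\mathcal Prev=\{(1,\dots,1)\}$, $c=0$ and $L=1+\min\{x^-,1\}$. Start from $x=0$. If all companies are in the same state, no claim is ever paid and $V=1$. If the $i_j$ are not all equal, an early large claim gives $V=2$. So $V$ is discontinuous.

### 6.1 Limits of the Results

Theorems 2 and 4 cover every portfolio satisfying Assumption 2.1. The bound $C/\log q$ is proved only for two risk classes, under Assumption 4.1. We do not know whether it remains true with more classes, or when the protection level $1$ is allowed. We do not claim that the exponents $1/2$ and $1/3$ in Theorem 5 are optimal.

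## 7 Appendix

### 7.1 Proof of Theorem 2, Assertion 2

Take $s=0$, $p=(1,\dots,1)$ and $i_j=1-\eta^j$, with $\eta>0$ small. The vector $e^{\gamma_1t}I(t)$ changes only at attacks. Its average $m_k$ after $k$ attacks satisfies
$$m_0=\langle i\rangle,\qquad m_{k+1}=\frac1n\sum_j\max\{i_j,m_k\}.$$
The numbers $1-m_k$ start in $[\eta/n,\eta)$ and decrease to $\eta^n$. Each step divides them by at most $n$. So for each $1\le l<n$, the number of consecutive indices $k$ with $i_l<m_k<i_{l+1}$ tends to infinity as $\eta\to0$.

Perturb $i_j$ in the direction $(-1)^{n-j}$, and let $\dot m_k\in[-1,1]$ be the right derivative of $m_k$. For the indices just described,
$$\dot m_{k+1}=\frac ln\,\dot m_k+\frac1n\sum_{j>l}(-1)^{n-j}.$$
This contraction has the fixed point $f_{n-l}$, where $f_r=1/r$ for odd $r$ and $f_r=0$ for even $r$. Also $\dot m_0=f_n$.

The sequence $\dot m_k$ therefore passes close to $f_n,f_{n-1},\dots,f_1$ in turn. As $\eta\to0$, its variation over a suitable finite number of steps is at least
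$$\sum_{r=2}^n\frac1r-o(1)\ge\frac12\log n-o(1).$$
Fix $\eta$ small, and then take a small perturbation of size $d$. With positive probability, the required number of attacks occurs within an arbitrarily short initial time interval. On that event, $Z_t\ge\frac13(n\log n)\,d$. ∎

### 7.2 Proof of Proposition 6

The functions $L$ and $V_q$ are uniformly bounded, so we may assume $\theta_q\le1$. Restricting the cost to $t\le1/q$ and to scenarios without attack before time $1/q$ gives
$$V_q\ge L-C\log q/q.\tag{16}$$

Choose a control whose cost, raised to the power $q$, is at most $2V_q^q(\bar x)$. Up to the first attack it is a deterministic function $\bar u_t$, with attack-free trajectory $\bar x_t$. Condition either on the absence of attacks before $t$, or on the time and size of the first attack. The shifted controls are admissible, so
$$e^{-(1+\lambda+qh)t}V_q^q(\bar x_t)\le2V_q^q(\bar x),$$
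$$\lambda\int_0^1e^{-(1+\lambda+qh)t}\,\mathbb E\big[V_q^q(T(\bar x_t,\bar u_t,C_1))\big]dt\le2V_q^q(\bar x).$$
The first inequality and (16) bound the first two terms in (6). By the second and Markov's inequality,
$$e^{-qht}\,\mathbb E\big[V_q^q(T(\bar x_t,\bar u_t,C_1))\big]\le Cq\,V_q^q(\bar x)$$
outside a set of times of measure less than $1/(2q)$. Call the remaining times good.

The map $T$ is Lipschitz in the state and in $y\in\mathcal Y$, uniformly in the control. For good $t$, every $y\in\mathcal Y$ and every $\rho\in(0,1]$,
$$e^{-ht}V_q(T(\bar x_t,\bar u_t,y))\le C\rho+\big(Cq/\nu(\rho)\big)^{1/q}V_q(\bar x).$$
Optimizing over $\rho$ gives (6) at good times.

Split $[0,1]$ into $\lceil q\rceil$ equal intervals. Each contains a good time. At the bad times of an interval, replace the control by its value at one fixed good time of that interval. This moves the trajectory by at most $C/q$, so (6) now holds at all times.

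Finally, partition the state space into countably many Borel cells of diameter at most $1/q$. On each cell, use the control constructed for one of its points. The additional error is at most $C/q\le C\theta_q$. ∎
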